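\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\title{The sampling cost of polynomials in few linear forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cube}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hp}{H_{\mathrm{poly}}}
\newcommand{\Hn}{H_{\mathrm{net}}}

\begin{document}
\maketitle

\begin{abstract}
Szegedy proved that, for functions $f:\cube^n\to[0,1]$, recoverability from boundedly many random coordinates (holography) is qualitatively equivalent to approximability by bounded polynomials in bounded linear forms, and by bounded neural networks. We determine the cost of the two implications that lead to holography, the first up to a logarithm and the second up to a constant. If $f$ is a polynomial of degree $d$ in $m$ linear forms, then $O(md^2\eps^{-2}\log(md/\eps))$ independent random coordinates determine $f(x)$ to accuracy $\eps$ with probability $1-\eps$, for every $x$. No bound on the weights or on the coefficients is assumed. For $m\ge2$, $d\geq2\log_2m$ and $\eps\leq1/100$, there are examples that need $\Omega(md^2\eps^{-2}\log(1/\eps))$ samples. At fixed small accuracy, polynomial complexity $K$ therefore costs $K^3$ samples up to a factor $\log K$, where the original proof gives a doubly exponential bound. Network complexity $K$ costs $\Theta(K^{4K})$ samples. The main tool is a Markov inequality for polynomials on the subset sums of an arbitrary family of vectors.
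\end{abstract}

\section{Introduction}

A \emph{fuzzy Boolean function} is a map $f:\cube^n\to[0,1]$. Szegedy \cite{Sz} compared three dimension-free notions of simplicity for such maps, based on sampling, on polynomials and on neural networks, and showed that each implies the others after a change of parameters. A related theorem in property testing is due to Blais and Yoshida \cite{BY}. We study the following question.

\begin{quote}\itshape
How many random coordinates does it take to evaluate a function with a given polynomial or neural representation, and which of the boundedness conditions on the representation are needed?
\end{quote}

We first recall the three notions from \cite{Sz}.

\begin{definition}[Holographic functions]
The function $f$ is \emph{$(k,\eps)$-holographic} if there are probability measures $\mu_1,\dots,\mu_k$ on $[n]$ and test functions $f_s:\cube^k\to[0,1]$, $s\in[n]^k$, such that for independent $S_j\sim\mu_j$ and every $x\in\cube^n$,
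\[
 \Pp\bigl(|f_S(x_{S_1},\dots,x_{S_k})-f(x)|\leq\eps\bigr)\geq1-\eps .
\]
\end{definition}

\begin{definition}[Polynomial representations]
An \emph{$(m,d)$-representation} of a function on $\cube^n$ is a way of writing it as $p(Lx)$, where $L:\R^n\to\R^m$ is linear and $p$ is a real polynomial of degree at most $d$. It has \emph{complexity at most $K$} if $m,d\leq K$, each of the $m$ linear forms has $\ell^1$-norm at most $K$, and the coefficients of $p$ have $\ell^1$-norm at most $K$. A function has the \emph{$(K,\eps)$-polynomial property} if it is uniformly within $\eps$ of a function with a representation of complexity at most $K$.
\end{definition}

\begin{definition}[Networks]
A \emph{network of complexity at most $K$} consists of an ordered list of at most $K$ neurons, one of which is the output. Each neuron applies its own $K$-Lipschitz function $\sigma:\R\to[0,1]$ to an affine combination of the input bits and of earlier neurons. The coefficients of this combination, including the constant, have $\ell^1$-norm at most $K$.
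\end{definition}

Let $H(m,d,\eps)$ be the least $k$ such that every fuzzy Boolean function with an $(m,d)$-representation is $(k,\eps)$-holographic, in every dimension $n$. Since the weights and coefficients are unrestricted, it is not clear in advance that this number is finite. Define $\Hp(K,\eps)$ and $\Hn(K,\eps)$ in the same way for functions given exactly by a polynomial representation, respectively a network, of complexity at most $K$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{theorem}[Main theorem]\label{thm:main}
Let $0<\eps\leq1/100$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For all $m,d\geq1$ we have $H(m,d,\eps)\leq Cmd^2\eps^{-2}\log(md/\eps)$.
\item If $m\geq2$ and $d\geq2\log_2m$, then $H(m,d,\eps)\geq cmd^2\eps^{-2}\log(1/\eps)$.
\item If $K\geq12$, then
\[
 cK^3\eps^{-2}\log(1/\eps)\leq\Hp(K,\eps)\leq CK^3\eps^{-2}\log(K/\eps).
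\]
\item If $K\geq2$, then
\[
 cK^{4K}\eps^{-2}\log(1/\eps)\leq\Hn(K,\eps)\leq CK^{4K}\eps^{-2}\log(1/\eps).
\]
\end{enumerate}
\end{theorem}

In \cite{Sz}, the passage from polynomials to holography goes through networks and gives a bound that is doubly exponential in $K$. Estimating the linear forms one at a time gives $K^{O(K)}$. Both arguments rely on the norm conditions. Part (c) shows that the correct exponent is $3$. In contrast, the recursion in \cite[Lemma 5.2]{Sz} already gives the upper bound in (d) up to a factor $2^{O(K)}$, and (d) shows that this implication leaves little room for improvement.

The bounds in (a) and (b) match up to a constant when $\eps\leq1/(md)$. For fixed $\eps$ they differ by a logarithm, which we have not been able to remove.

We prove two complements. The first says that the norm conditions in the polynomial property can be dropped, at a polynomial cost and with no loss of accuracy.

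\begin{theorem}\label{thm:norms}
If a fuzzy Boolean function is uniformly within $\eps\leq1$ of a function with an $(m,d)$-representation, then it has the $(K,\eps)$-polynomial property for some $K\leq Cm^2d^4\log(2md)$.
\end{theorem}

The second says that, at constant accuracy, adaptivity does not improve the exponents.

\begin{theorem}\label{thm:adaptive}
For every $\eta\in(0,1)$ there are $c_\eta>0$ and $d_\eta$ with the following property. For all $m\geq1$ and $d\geq d_\eta$, some fuzzy Boolean function with an $(m,d)$-representation requires $c_\eta m^{1-\eta}d^2$ adaptive randomized queries to be estimated within $1/10$ with probability $9/10$. For large $K$, some function with a representation of complexity at most $K$ requires $c_\eta K^{3-\eta}$ such queries.
\end{theorem}

The main obstacle to Theorem~\ref{thm:main}(a) is that $p$ is controlled only on the finite set $L(\cube^n)$, whereas an estimate of $Lx$ from a sample lies elsewhere. For instance, a huge multiple of $x_1(x_1-1)$ vanishes on the cube. The next theorem confines this phenomenon to a few coordinates. We write
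\[
 \|p\|_L=\max_{x\in\cube^n}|p(Lx)|.
\]

\begin{theorem}[Norming theorem]\label{thm:norming}
For every linear map $L:\R^n\to\R^m$ and every $d\geq1$ there is a set $U\subseteq[n]$ with $|U|\leq Cmd^2\log(2md)$ such that
\[
 |p(Lx)|\leq2\|p\|_L
\]
for every polynomial $p$ of degree at most $d$ and every $x\in[0,1]^n$ whose coordinates in $U$ are Boolean.
\end{theorem}

For one linear form with equal weights, this goes back to Ehlich and Zeller \cite{EZ} and Rivlin and Cheney \cite{RC}, and the order $d^2$ is necessary by Coppersmith and Rivlin \cite{CR}. Dimension-free norming inequalities for product sets, with constants exponential in the degree, are proved in \cite{BKSVZ}. In our setting the columns of $L$ may lie at arbitrarily many scales, and these may differ from one direction to another. Separating a few heavy coordinates from a regular remainder is familiar from the study of threshold functions \cite{Se}. We know of no earlier version of Theorem~\ref{thm:norming} for arbitrary weights.

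Our sampling scheme reads the coordinates in $U$ and samples the others according to their Lewis weights \cite{Le}. These weights underlie the approximation of zonotopes \cite{BLM,Ta,CP} and $\ell^1$-regression with few labels \cite{CD}. Approximation in the norm of the zonotope is not enough here. Polynomials can vary at rate $d^2$ near the boundary, so this would lead to $d^4$ samples. We instead approximate $Lx$ in a version of Dubiner's metric \cite{Du,DP}, in which the rate is $d$.

The lower bounds in Theorem~\ref{thm:main} are proved in Section~\ref{sec:examples}. The upper bounds follow from Propositions~\ref{prop:sample} and~\ref{prop:net}.

\section{Elementary examples}\label{sec:examples}

We write $\bar x_B$ for the average of the bits of $x$ in a block $B$, and $\chi(t)=\min(1,\max(0,t))$. For $0<\gamma\leq1/4$, the Kullback--Leibler divergence between coins of bias $\frac12+\gamma$ and $\frac12-\gamma$ is
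\begin{equation}\label{eq:kl}
 2\gamma\log\frac{1+2\gamma}{1-2\gamma}\leq16\gamma^2 .
\end{equation}

\begin{lemma}[Testing a coin]\label{lem:coin}
Let $0<\eps\leq1/100$ and $0<\gamma\leq1/4$, and let $\varphi:[0,1]\to[0,1]$ be continuous with $\varphi(\frac12\pm\gamma)=\frac12\pm2\eps$. The following holds for all large $N$. Suppose that $f$ has $M$ disjoint blocks of $N$ coordinates, and that for each block $B$ the other coordinates can be fixed so that $f(x)=\varphi(\bar x_B)$. If $f$ is $(k,\eps)$-holographic, then
\[
 k\geq\tfrac1{32}M\gamma^{-2}\log(1/\eps).
\]
\end{lemma}

\begin{proof}
Choose a block $B$ with $\sum_j\mu_j(B)\leq k/M$, and fix the other coordinates as in the statement. Fill $B$ with independent bits of mean $\frac12+\gamma$, or with independent bits of mean $\frac12-\gamma$. By \eqref{eq:kl}, conditioning on $S$, the divergence between the two laws of $(S,x_S)$ is at most $16\gamma^2k/M$.

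For large $N$ we have $f(x)>\frac12+\eps$, respectively $f(x)<\frac12-\eps$, with probability at least $1-\eps$. Comparing the test value with $\frac12$ thus identifies the law with error at most $2\eps$ in each case. By the Bretagnolle--Huber inequality \cite[Theorem 2.2]{Ts}, the two errors add up to at least $\frac12\exp(-16\gamma^2k/M)$. Hence $16\gamma^2k/M\geq\log(1/(8\eps))\geq\frac12\log(1/\eps)$.
\end{proof}

For odd $q$ put
\[
 \psi_q(\theta)=\sin\bigl(q\arcsin(2\theta-1)\bigr),\qquad\theta\in[0,1].
\]
Up to sign this is the Chebyshev polynomial $T_q(2\theta-1)$. It has degree $q$ and coefficient $\ell^1$-norm $T_q(3)\leq6^q$.

\begin{example}[An addressed Chebyshev polynomial]\label{ex:address}
Let $m\geq2$ and $d\geq2\log_2m$. Choose $M=2^s$ with $m/4<M\leq m/2$, and let $q$ be the largest odd integer with $q\leq d/2$. Then $q\geq d/6$. Take $s$ address bits $a_1,\dots,a_s$ and disjoint long blocks $B_\alpha$, $\alpha\in\cube^s$, and put
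\[
 f(a,x)=\sum_{\alpha\in\cube^s}\ \prod_{j:\alpha_j=1}a_j\prod_{j:\alpha_j=0}(1-a_j)\cdot\frac{1+\psi_q(\bar x_{B_\alpha})}2 .
\]
This is a fuzzy Boolean function of degree $s+q\leq d$ in $s+M\leq m$ linear forms. Lemma~\ref{lem:coin} applies with
\[
 \gamma=\tfrac12\sin\bigl(q^{-1}\arcsin4\eps\bigr)\leq\pi\eps/q ,
\]
and proves Theorem~\ref{thm:main}(b). The forms have $\ell^1$-norm $1$, and the coefficients have $\ell^1$-norm at most $3^s6^q\leq6^d$.
\end{example}

\begin{remark}[Meeting the norm conditions]\label{rem:normalize}
Let $K\geq12$ and $h=\lfloor K/2\rfloor$. Suppose that $f=p\circ L$ is an $(h,h)$-representation whose forms have $\ell^1$-norm at most $1$ and whose coefficients have $\ell^1$-norm at most $12^h$. With one new bit $x_0$,
\[
 x_0f(x)=K^{-h}(Kx_0)^h\,p(Lx)
\]
is a representation of complexity at most $K$. Apply this to Example~\ref{ex:address} with $m=d=h$, and fix $x_0=1$ in Lemma~\ref{lem:coin}. This gives the lower bound in Theorem~\ref{thm:main}(c).
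\end{remark}

\begin{example}[A chain of amplifiers]
Let $\sigma(t)=\chi(\frac12+K(t-\frac K2))$, let $z_0$ be the average of all input bits, and put $z_j=\sigma(Kz_{j-1})$ for $1\le j\leq K$. This network has complexity $K$ and computes
\[
 z_K=\chi\bigl(\tfrac12+K^{2K}(z_0-\tfrac12)\bigr).
\]
Lemma~\ref{lem:coin}, with $M=1$ and $\gamma=2\eps K^{-2K}$, gives the lower bound in Theorem~\ref{thm:main}(d).
\end{example}

\begin{example}[Networks do need bounded weights]
One neuron with all weights equal to $1$ and a $1$-Lipschitz periodic activation computes parity, which is not holographic \cite[Example 2.3]{Sz}. So Theorem~\ref{thm:norms} has no analogue for networks.
\end{example}

\section{From the cube to the zonotope}\label{sec:norming}

Write $Lx=\sum_ix_iw_i$ with $w_i\in\R^m$. Coordinates with $w_i=0$ play no role, and we discard them. For $G\subseteq[n]$ let
\[
 Z(G)=\Bigl\{\sum_{i\in G}c_iw_i:|c_i|\leq1\Bigr\}.
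\]
We regard a vector indexed by a subset of $[n]$ as an element of $\R^n$ by padding it with zeros. The following lemma is proved in Section~\ref{sec:lewis}.

\begin{lemma}[Dominating subfamilies]\label{lem:dominate}
Let $I\subseteq[n]$, let $V$ be the span of $(w_i)_{i\in I}$, and let $\lambda>0$. There are a set $G\subseteq I$ with $|G|\leq Cm(\lambda^{-1}+\log2m)$, an inner product on $V$, and vectors $b_j\in V$ $(j\in G)$ with $|b_j|\leq1$, such that
\[
 |w_i|\leq\lambda\quad(i\in I\setminus G),\qquad v=\sum_{j\in G}\ip v{b_j}w_j\quad(v\in V).
\]
\end{lemma}

Set
\[
 \lambda_t=\frac{t^2}{64d^2}\quad(2\leq t\leq d),\qquad\lambda_1=\frac{c_0}{d^2\log(2md)},
\]
where the absolute constant $c_0\leq1/2$ will be chosen below. For $t=d,d-1,\dots,1$, in this order, apply Lemma~\ref{lem:dominate} with $\lambda=\lambda_t$ to the indices not yet chosen, and call the resulting set $G_t$. Each $G_t$ comes with its own inner product. Put
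\[
 U=G_1\cup\dots\cup G_d,\qquad R=[n]\setminus U,\qquad E=L(\cube^U).
\]
Since $\sum_t t^{-2}$ converges,
\begin{equation}\label{eq:size}
 |U|\leq Cc_0^{-1}md^2\log(2md).
\end{equation}

We shall express a derivative of $p$ through finite differences that stay inside $E$, using a new set $G_t$ for each new difference. Such differences are controlled by the next lemma.

\begin{lemma}[Mixed differences]\label{lem:mixed}
Let $F$ be a multilinear polynomial of degree at most $d$ with $|F|\leq1$ on $\cube^U$. If $1\leq l\leq d$ and $c_t:G_t\to[-1,1]$ for $t\leq l$, then
\[
 \Bigl|\sum_{i_1\in G_1,\dots,i_l\in G_l}c_1(i_1)\cdots c_l(i_l)\,\frac{\partial^lF}{\partial y_{i_1}\cdots\partial y_{i_l}}(0)\Bigr|\leq\Bigl(\frac{ed}l\Bigr)^{2l}.
\]
\end{lemma}

\begin{proof}
By multilinearity, $|F|\leq1$ on $[0,1]^U$. Let $\zeta\in\mathbb C^U$ satisfy $|\zeta_i|\leq(l/d)^2$ for all $i$, and write $\zeta_i=\sin^2(\alpha_i+\sqrt{-1}\beta_i)$ with $\alpha_i,\beta_i$ real. Then $|\beta_i|\leq|\sinh\beta_i|\leq|\zeta_i|^{1/2}\leq l/d$. The function
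\[
 \tau\longmapsto F\bigl((\sin^2(\alpha_i+\tau\beta_i))_{i\in U}\bigr)
\]
is a finite exponential sum with real frequencies in $[-2l,2l]$, and it is bounded by $1$ on $\R$. By the Phragm\'en--Lindel\"of principle its modulus at $\tau=\sqrt{-1}$ is at most $e^{2l}$. Thus $|F(\zeta)|\leq e^{2l}$.

The sum in the statement is the coefficient of $s_1\cdots s_l$ in $F(\sum_ts_tc_t)$. As the $G_t$ are disjoint, Cauchy's estimate on the polydisc $|s_t|\leq(l/d)^2$ gives the claim.
\end{proof}

We use Grothendieck's inequality in its dual form \cite{Pi}: if $a_i,b_j$ lie in the unit ball of a real Hilbert space, then the matrix $(\ip{a_i}{b_j})$ is twice a convex combination of rank-one sign matrices. We apply it to one pair of indices at a time, a device also found in \cite{BBLV}.

\begin{proposition}[Markov inequality on subset sums]\label{prop:markov}
If $\deg p\leq d$ and $v\in Z(G_1)$, then
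\[
 \max_E|\partial_vp|\leq30d^2\max_E|p| .
\]
\end{proposition}

\begin{proof}
Assume that $\max_E|p|\leq1$. It is enough to bound $\partial_vp(0)$. Indeed, to move the point $Ly\in E$ to the origin, replace $(w_i,b_i)$ by $(-w_i,-b_i)$ whenever $y_i=1$, and translate $p$. This turns $E$ into $E-Ly$, and it preserves $Z(G_1)$ and the conclusions of Lemma~\ref{lem:dominate}.

Write $\partial_i=\partial_{w_i}$, and let $\Delta_i$ be the difference operator $\Delta_ip(z)=p(z+w_i)-p(z)$. These operators commute, and $\Delta_i=e^{\partial_i}-1$ on polynomials. Therefore, on polynomials of degree at most $d$,
\begin{equation}\label{eq:todd}
 \partial_i=\sum_{r=0}^d\beta_r\partial_i^r\Delta_i,\qquad\text{where}\quad\frac s{e^s-1}=\sum_{r\geq0}\beta_rs^r .
\end{equation}
Here $\sum_r|\beta_r|=\frac52-\frac12\cot\frac12<2$.

An \emph{$l$-term} is an operator of the form
\[
 \sum_{i_1\in G_1,\dots,i_l\in G_l}c_1(i_1)\cdots c_l(i_l)\,\partial_{i_1}^{r_1}\cdots\partial_{i_l}^{r_l}\,\Delta_{i_1}\cdots\Delta_{i_l},
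\]
with $c_t:G_t\to[-1,1]$ and integers $r_t\geq0$. It is \emph{finished} if all $r_t$ vanish. The \emph{weight} of a linear combination of terms is the sum of the absolute values of its coefficients. By \eqref{eq:todd}, $\partial_v$ is a combination of $1$-terms of weight at most $2$.

Consider an unfinished $l$-term with $l<d$, and choose $t$ with $r_t\geq1$. When $G_{l+1}$ was selected, the indices in $G_t$ were available and were not taken. So, in the inner product belonging to $G_{l+1}$,
\[
 \partial_i=\sum_{j\in G_{l+1}}\ip{w_i}{b_j}\partial_j\quad\text{and}\quad|w_i|\leq\lambda_{l+1}\qquad(i\in G_t).
\]
Substitute this for one factor $\partial_{i_t}$, and expand $\partial_j$ by \eqref{eq:todd}. The matrix $(\ip{w_i}{b_j})$ is $2\lambda_{l+1}$ times a convex combination of matrices $(\sigma_i\tau_j)$ with $\sigma_i,\tau_j\in\{\pm1\}$. Absorb $\sigma$ into $c_t$ and let $c_{l+1}=\tau$. Our $l$-term becomes a combination of $(l+1)$-terms of weight at most $4\lambda_{l+1}$.

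An unfinished $d$-term lowers the degree by at least $d+1$, so it annihilates $p$. Thus $\partial_vp$ is obtained by applying a combination of finished terms to $p$, in which the $l$-terms have weight at most
\[
 2\prod_{t=2}^l4\lambda_t=\frac{2\,(l!)^2}{(16d^2)^{l-1}} .
\]
Let $F$ be the multilinear polynomial that agrees with $p\circ L$ on $\cube^U$. It has degree at most $d$. For distinct indices, $\Delta_{i_1}\cdots\Delta_{i_l}p(0)$ equals the corresponding mixed partial derivative of $F$ at $0$. Lemma~\ref{lem:mixed} and $l!\leq l^l$ now give
\[
 |\partial_vp(0)|\leq\sum_{l=1}^d\frac{2\,(l!)^2}{(16d^2)^{l-1}}\Bigl(\frac{ed}l\Bigr)^{2l}\leq2e^2d^2\sum_{l\geq1}\Bigl(\frac{e^2}{16}\Bigr)^{l-1}\leq30d^2 .\qedhere
\]
\end{proof}

To round the coordinates in $R$ we use Banaszczyk's theorem \cite{Ba}: if a convex body in a Euclidean space has standard Gaussian measure at least $1/2$, then every finite family of vectors of length at most $1/5$ has a signed sum in that body.

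\begin{proof}[Proof of Theorem~\ref{thm:norming}]
We may assume that $R\neq\emptyset$. Work with the inner product belonging to $G_1$. Put $h=\sqrt{2\log(4|G_1|)}$ and
\[
 \Gamma=\{v:|\ip v{b_j}|\leq h\text{ for all }j\in G_1\}.
\]
Then $\Gamma\subseteq hZ(G_1)$, and $\Gamma$ has Gaussian measure at least $1-2|G_1|e^{-h^2/2}=1/2$. Since $|w_i|\leq\lambda_1$ for $i\in R$, every subfamily of $(w_i)_{i\in R}$ has a signed sum in $\theta Z(G_1)$, where $\theta=5\lambda_1h$. By \eqref{eq:size},
\[
 30d^2\theta\leq Cc_0\sqrt{\log(1/c_0)} .
\]
Fix $c_0$ so that the right side is at most $\log2$.

Let $x\in[0,1]^n$ be Boolean on $U$. By continuity we may assume that its entries are dyadic rationals. We round them as in \cite{LSV}. If all entries of $x_R$ are multiples of $2^{-j}$, with $j\ge1$, add $\pm2^{-j}$ to those that are odd multiples, with the signs just provided. This moves $Lx$ by an element of $2^{-j}\theta Z(G_1)$ and leaves multiples of $2^{-j+1}$ in $[0,1]$. Repeating, we obtain $y\in\cube^R$ and $v\in Z(G_1)$ with
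\[
 Lx=Lx_U+Ly+\theta v .
\]
The polynomial $p(Ly+\cdot)$ is bounded by $\|p\|_L$ on $E$. Apply Proposition~\ref{prop:markov} to it and to its successive derivatives along $v$. Taylor's formula gives
\[
 |p(Lx)|\leq\sum_{j\geq0}\frac{(30d^2\theta)^j}{j!}\,\|p\|_L\leq2\|p\|_L .\qedhere
\]
\end{proof}

\section{From polynomials to holography}\label{sec:sampling}

Keep $U$ and $R$ as above, and suppose that $R\neq\emptyset$. Let $V$ be the span of $(w_i)_{i\in R}$ and let $Z=L([0,1]^R)$, a centrally symmetric convex body in $V$. Let $\mathcal D$ be the set of affine functions on $V$ that map $Z$ onto $[0,1]$. Define
\[
 \rho(z,z')=\sup_{D\in\mathcal D}\bigl|\sqrt{D(z)}-\sqrt{D(z')}\bigr|\qquad(z,z'\in Z).
\]
This is an affine invariant form of Dubiner's metric. For general convex bodies, an estimate of the following kind, with a constant depending on the dimension, is \cite[Theorem 2.1]{DP}. For symmetric bodies, the inscribed ellipse method of Sarantopoulos \cite{Sa} gives an absolute constant.

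\begin{lemma}\label{lem:bernstein}
If $\deg p\leq d$ and $z,z'\in Z$, then $|p(z)-p(z')|\leq6d\,\rho(z,z')\max_Z|p|$.
\end{lemma}

\begin{proof}
Move the centre of $Z$ to the origin. Assume that $z\neq z'$, and put $\rho=\rho(z,z')$, $a=(z+z')/2$ and $v=(z-z')/2$. If $\xi$ is linear and $\max_Z\xi=1$, then $D=(1-\xi)/2$ belongs to $\mathcal D$. Hence
\[
 |\xi(v)|=|D(z)-D(z')|\leq\rho\bigl(\sqrt{D(z)}+\sqrt{D(z')}\bigr)\leq2\rho\sqrt{D(a)} .
\]
Using both $\xi$ and $-\xi$, we get $\xi(v)^2\leq2\rho^2(1-|\xi(a)|)\leq2\rho^2(1-\xi(a)^2)$. It follows that the ellipse
\[
 \omega(t)=a\cos t+\frac{v\sin t}{\sqrt2\rho}
\]
lies in $Z$. For $\phi=\arctan(\sqrt2\rho)$ we have $\omega(\phi)=z\cos\phi$ and $\omega(-\phi)=z'\cos\phi$.

Join $z$ to $z'$ along the three curves $z\cos t$, $\omega(t)$ and $z'\cos t$, with total parameter length $4\phi\leq6\rho$. Each curve stays in $Z$ for all real $t$, and along it $p$ is a trigonometric polynomial of degree at most $d$. By Bernstein's inequality its derivative is at most $d\max_Z|p|$ in absolute value.
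\end{proof}

A \emph{Lewis norm} for a family $(w_i)$ of nonzero vectors spanning $V$ is a Euclidean norm on $V$ for which
\begin{equation}\label{eq:lewis}
 \sum_i|w_i|\,u_i\otimes u_i=\mathrm{Id}_V,\qquad u_i=w_i/|w_i| .
\end{equation}
This identity implies, for vectors $v$ and linear functionals $\xi$, that
\begin{equation}\label{eq:lewis2}
 \sum_i|w_i|=\dim V,\qquad v=\sum_i\ip v{u_i}w_i,\qquad|\xi|_*^2=\sum_i\frac{\xi(w_i)^2}{|w_i|}\leq|\xi|_*\sum_i|\xi(w_i)| ,
\end{equation}
where $|\cdot|_*$ is the dual norm. The next lemma is standard \cite{Le,CP}. Its proof is included in Section~\ref{sec:lewis}.

\begin{lemma}\label{lem:lewis}
Lewis norms exist. If $|\cdot|$ is a Lewis norm for $(w_i)$ and $|\cdot|'$ is one for $(a_iw_i)$, where all $a_i\geq a>0$, then $|v|'\leq|v|/a$ for all $v$.
\end{lemma}

Fix a Lewis norm for $(w_i)_{i\in R}$, and let $\mu$ be the probability measure on $R$ given by $\mu(i)=|w_i|/\dim V$. We show that sampling from $\mu$ improves any given approximation $y$ to $x$.

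\begin{lemma}[One round of sampling]\label{lem:round}
Let $x,y\in[0,1]^R$ and $\rho(Lx,Ly)\leq r$, where $0<r\leq1$. Draw $S_1,\dots,S_N$ independently from $\mu$ and put
\[
 \hat z=Ly+\frac1N\sum_{j=1}^N\frac{x_{S_j}-y_{S_j}}{\mu(S_j)}\,w_{S_j}.
\]
Except with probability at most $2m\log_2(8/r)\exp(-cNr^2/m)$,
\begin{equation}\label{eq:fit}
 |D(\hat z)-D(Lx)|\leq\frac r{10}\bigl(\sqrt{D(Lx)}+r\bigr)\qquad\text{for all }D\in\mathcal D .
\end{equation}
\end{lemma}

\begin{proof}
Put $v=\hat z-Lx$ and $Q=Nr^2/(120^2m)$. We prove the lemma with $e^{-Q/8}$ as the exponential factor, so we may assume that $Q\geq1$. Call $t$ a \emph{scale} if $t=2^jr<4$ for an integer $j\geq0$. There are at most $\log_2(8/r)$ scales.

Fix a scale $t$. Put $a_i=|x_i-y_i|+t^2$, let $|\cdot|_t$ be a Lewis norm for $(a_iw_i)$, and let $u_i=w_i/|w_i|_t$. This norm depends on $x$, but it is used only in the analysis. With $B=m/t^2$, Lemma~\ref{lem:lewis} gives $|w_i|_t\leq B\mu(i)$.

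For a unit vector $u$ of this norm and $S\sim\mu$, consider $X=(x_S-y_S)\ip{w_S}u_t/\mu(S)$. Then $|X|\leq B$, and by \eqref{eq:lewis} for the family $(a_iw_i)$,
\[
 \E X^2\leq B\sum_ia_i|w_i|_t\ip{u_i}u_t^2=B .
\]
The variable $\ip vu_t$ is an average of $N$ independent copies of $X-\E X$. Put $s=r/(120t)\leq1$, so that $Q=Ns^2/B$. The variance bound and Bernstein's tail inequality give
\[
 \E\ip vu_t^2\leq s^2,\qquad\Pp(|\ip vu_t|>s)\leq2e^{-Q/4}.
\]
Define
\[
 Y_t=\sum_ia_i|w_i|_t\,|\ip v{u_i}_t|\,\1_{|\ip v{u_i}_t|>s}.
\]
Since $\sum_ia_i|w_i|_t\leq m$, the Cauchy--Schwarz inequality yields $\E Y_t\leq2mse^{-Q/8}$. Thus $Y_t\leq s$ except with probability $2me^{-Q/8}$. Assume from now on that this holds at every scale.

Let $D\in\mathcal D$ have linear part $\xi$, and put $g_i=\xi(w_i)$. Then $\sum_i|g_i|=1$, and
\[
 D(Lx')=\sum_i|g_i|\,|x_i'-\1_{g_i<0}|\qquad\text{for all }x'\in[0,1]^R .
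\]
Choose the scale with $\sqrt{D(Lx)}+r\leq t<2(\sqrt{D(Lx)}+r)$. Both $D(Lx)$ and $D(Ly)$ are at most $t^2$, so
\[
 A:=\sum_ia_i|g_i|\leq D(Lx)+D(Ly)+t^2\leq3t^2 .
\]
By \eqref{eq:lewis2} for $(a_iw_i)$, we have $v=\sum_i\ip v{u_i}_ta_iw_i$, and the dual norm of $\xi$ is at most $A$. In particular $|g_i|\leq A|w_i|_t$. Splitting the sum according to whether $|\ip v{u_i}_t|\leq s$, we obtain
\[
 |\xi(v)|\leq sA+AY_t\leq6st^2=\frac{rt}{20},
\]
which implies \eqref{eq:fit}.
\end{proof}

We now prove a stronger form of the upper bound, in which one sample serves all polynomials at once.

\begin{proposition}[Polynomial structure implies holography]\label{prop:sample}
Let $L:\R^n\to\R^m$ be linear, $d\geq1$ and $0<\eps\leq1/2$. There are
\[
 k\leq Cmd^2\eps^{-2}\log(md/\eps)
\]
probability measures $\mu_1,\dots,\mu_k$ on $[n]$ and a map $(s,x_s)\mapsto\hat x\in[0,1]^n$ with the following property. For every $x\in\cube^n$ and independent $S_j\sim\mu_j$, with probability at least $1-\eps$,
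\[
 |p(L\hat x)-p(Lx)|\leq\eps\|p\|_L\qquad\text{for all $p$ of degree at most $d$}.
\]
\end{proposition}

\begin{proof}
Use $|U|$ point masses to read $x_U$. If $R$ is empty we are done. Otherwise take all further samples from $\mu$. Let $J$ be the least integer with $2^J\geq12d/\eps$. We construct $y^0,\dots,y^J\in[0,1]^R$, aiming at
\begin{equation}\label{eq:invariant}
 \rho(Lx_R,Ly^j)\leq2^{-j}.
\end{equation}
For $j=0$ this holds with $y^0=0$.

Given $y^j$, put $r=2^{-j}$ and form $\hat z$ as in Lemma~\ref{lem:round} from $N_j=\lceil Cm4^j\log(mJ/\eps)\rceil$ fresh samples. Using a fixed rule, choose $y^{j+1}\in[0,1]^R$ so that \eqref{eq:fit} holds with $y^{j+1}$ in place of $x$. If there is no such point, keep $y^j$.

Condition on the earlier rounds and suppose that \eqref{eq:invariant} holds for $j$. If $C$ is large, then with probability at least $1-\eps/J$ the point $x_R$ satisfies \eqref{eq:fit}, and hence so does $y^{j+1}$. For $D\in\mathcal D$, put $\alpha=\sqrt{D(Lx_R)}$ and $\beta=\sqrt{D(Ly^{j+1})}$. Then
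\[
 |\alpha-\beta|(\alpha+\beta)\leq\frac r{10}(\alpha+\beta+2r).
\]
If $|\alpha-\beta|>r/2$, then $2r<4(\alpha+\beta)$ and the right side is smaller than $\frac r2(\alpha+\beta)$, a contradiction. This proves \eqref{eq:invariant} for $j+1$.

Thus \eqref{eq:invariant} holds for $j=J$ with probability at least $1-\eps$. Let $\hat x=(x_U,y^J)$. By Theorem~\ref{thm:norming}, the polynomial $p(Lx_U+\cdot)$ is bounded by $2\|p\|_L$ on $Z$. Lemma~\ref{lem:bernstein} gives
\[
 |p(L\hat x)-p(Lx)|\leq12d\,2^{-J}\|p\|_L\leq\eps\|p\|_L .
\]
The sampling measures were fixed in advance, and their number is
\[
 |U|+\sum_{j<J}N_j\leq Cmd^2\eps^{-2}\log(md/\eps).\qedhere
\]
\end{proof}

If $f=p\circ L$ takes values in $[0,1]$ on the cube, use $\chi(p(L\hat x))$ as the test function. This proves Theorem~\ref{thm:main}(a) and the upper bound in (c).

\begin{remark}
If $f$ is only within $\eps\le1/2$ of $p\circ L$, then $\|p\|_L\leq2$, and we apply the proposition with $\eps/2$. In particular, the $(K,\eps)$-polynomial property implies $(k,2\eps)$-holography with $k\leq CK^3\eps^{-2}\log(K/\eps)$.
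\end{remark}

\section{From neural networks to holography}

The upper bound for networks refines the argument of \cite[Section 5]{Sz}. We estimate the contribution of the input bits to each neuron only once, with an accuracy that depends on the position of the neuron.

\begin{proposition}\label{prop:net}
For $K\geq2$ and $0<\eps\leq1/2$ we have $\Hn(K,\eps)\leq CK^{4K}\eps^{-2}\log(1/\eps)$.
\end{proposition}

\begin{proof}
The input bits enter the $j$-th neuron through a linear form of $\ell^1$-norm at most $K$. Estimate this form within
\[
 \eta_j=\eps2^{-j}K^{-2(K-j)-1},
\]
with failure probability at most $\eps2^{-j}$. By Hoeffding's inequality, as in \cite[Lemma 5.1]{Sz}, it suffices to sample $\lceil2K^2\eta_j^{-2}\log(2^{j+1}/\eps)\rceil$ coordinates with probabilities proportional to the absolute weights. Evaluate the network with these estimates.

With probability at least $1-\eps$ all the estimates succeed. In that case the largest error $e_j$ among the first $j$ neurons satisfies $e_j\leq K\eta_j+K^2e_{j-1}$, with $e_0=0$. So the output error is at most $\sum_jK^{2(K-j)+1}\eta_j\leq\eps$. The number of samples is at most
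\[
 CK^{4K+4}\eps^{-2}\sum_{j\geq1}(4/K^4)^j\log(2^{j+1}/\eps)\leq CK^{4K}\eps^{-2}\log(1/\eps).\qedhere
\]
\end{proof}

\section{Lewis norms in detail}\label{sec:lewis}

Both postponed lemmas come from the following variant of Lewis's variational argument.

\begin{lemma}\label{lem:threshold}
Let finitely many nonzero vectors $w_i$ span $V$, and let $\lambda\geq0$. There are an inner product on $V$ and numbers $\alpha_i\in[0,1]$, with $\alpha_i=1$ if $|w_i|>\lambda$ and $\alpha_i=0$ if $|w_i|<\lambda$, such that
\[
 \sum_i\alpha_i|w_i|\,u_i\otimes u_i=\mathrm{Id}_V,\qquad u_i=w_i/|w_i| .
\]
\end{lemma}

\begin{proof}
Identify $V$ with a standard Euclidean space. On positive definite symmetric matrices consider the convex function
\[
 A\longmapsto\sum_i(\|Aw_i\|_2-\lambda)_+-\log\det A .
\]
Since the $w_i$ span, it tends to infinity when $\|A\|\to\infty$ or $\det A\to0$. Let $A$ be a minimizer and put $|v|=\|Av\|_2$. As zero is a subgradient at $A$, there are $\alpha_i$ as in the statement such that
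\[
 AM+MA=2A^{-1},\qquad M=\sum_i\alpha_i\,w_iw_i^{\mathsf T}/|w_i| .
\]
The map $M\mapsto AM+MA$ is injective, so $M=A^{-2}$. The identity $AMA=\mathrm{Id}$ is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
Existence is the case $\lambda=0$ of Lemma~\ref{lem:threshold}. For the comparison, let $\kappa=\max_{v\neq0}|v|'/|v|$. By \eqref{eq:lewis2},
\[
 (|\xi|'_*)^2=\sum_i\frac{a_i\,\xi(w_i)^2}{|w_i|'}\geq\frac a\kappa\,|\xi|_*^2 .
\]
By duality $\kappa\leq\sqrt{\kappa/a}$, that is, $\kappa\leq1/a$.
\end{proof}

We also need the matrix Chernoff bound \cite{Tr}. A sum of independent positive semidefinite matrices, of dimension at most $m$ and norm at most $b$, whose expectation is the identity, has an eigenvalue below $1/2$ with probability at most $me^{-1/(8b)}$.

\begin{proof}[Proof of Lemma~\ref{lem:dominate}]
Assume that $I\ne\emptyset$ and apply Lemma~\ref{lem:threshold}. Taking traces gives $\sum_i\alpha_i\leq m/\lambda$. Let $\kappa=\max(1,8\lambda\log4m)$, and put each $i$ in $G$ independently with probability $\pi_i=\min(1,\kappa\alpha_i)$. Every $i$ with $|w_i|>\lambda$ is chosen. The operator
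\[
 T=\sum_{j\in G}\frac{\alpha_j}{\pi_j}|w_j|\,u_j\otimes u_j
\]
has expectation $\mathrm{Id}_V$. Summands with $\pi_j<1$ have norm at most $\lambda/\kappa$. The others are deterministic and can be split into pieces of at most that norm. Hence $T\succeq\frac12\mathrm{Id}_V$ with probability at least $3/4$. By Markov's inequality, $|G|\leq2\kappa m/\lambda$ with probability at least $1/2$. Fix an outcome with both properties.

The vectors $b_j=(\alpha_j/\pi_j)T^{-1}u_j$ satisfy $|b_j|\leq2$ and $\sum_{j\in G}\ip v{b_j}w_j=v$. Doubling the norm and dividing each $b_j$ by $4$ gives the lemma with $2\lambda$ in place of $\lambda$, which changes only the constant.
\end{proof}

\section{Equivalence of bounded and unrestricted polynomials}

We use Wilhelmsen's form of Markov's inequality \cite{Wi}: on a convex body of Euclidean width at least $1$, a polynomial $q$ of degree at most $d$ satisfies $\max|\nabla q|\leq4d^2\max|q|$.

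\begin{proof}[Proof of Theorem~\ref{thm:norms}]
Let $p\circ L$ be the approximating function, so that $\|p\|_L\leq2$. Take $U$, $R$, $V$ and $Z$ as in Section~\ref{sec:sampling}, with $V=Z=\{0\}$ if $R$ is empty. Give $V$ a Lewis norm for $(w_i)_{i\in R}$ and an orthonormal basis $(e_b)$. By \eqref{eq:lewis2}, $Z(R)$ contains the unit ball, so $Z$ contains a ball of radius $1/2$. Thus $\Omega=[0,1]^U\times Z$ has width at least $1$. It also contains the origin.

Let $q(y,z)$ be obtained from $p(Ly+z)$, where $y\in\R^U$ and $z\in V$, by replacing every positive power of $y_i$ with $y_i$. Then $\deg q\leq d$ and $p(Lx)=q(x_U,Lx_R)$ on the cube. By Theorem~\ref{thm:norming} and multilinearity in $y$, we have $|q|\leq4$ on $\Omega$. Hence all partial derivatives of order $j$ at the origin are bounded by $4(4d^2)^j$. With $N=|U|+\dim V$ variables, the coefficients of degree $j$ have $\ell^1$-norm at most $4(4d^2N)^j/j!$.

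The linear forms substituted into $q$ are $x_i$ for $i\in U$ and $\sum_{i\in R}\ip{w_i}{e_b}x_i$. Each has $\ell^1$-norm at most $m$. Multiply them by $4d^2N$ and rescale the variables of $q$ accordingly. The new polynomial has coefficient norm at most $4e$, and the $N$ new forms have norm at most $4d^2Nm\leq Cm^2d^4\log(2md)$.
\end{proof}

\section{Adaptive queries}

An adaptive algorithm could read the address in Example~\ref{ex:address} first. To prevent this, we replace addressing by a polynomial of bounded degree that is hard for all randomized algorithms.

We use the following theorem of Bansal and Sinha \cite[Corollary 1.4]{BS} and of Sherstov, Storozhenko and Wu \cite{SSW}, with dummy variables added to cover every input length. For each $\eta>0$ there are $j$ and $c'>0$ such that, for every $m$, some partial Boolean function $g$ on $\{\pm1\}^m$ has quantum query complexity at most $j$ and randomized query complexity $R_g\geq c'm^{1-\eta/3}$, both with error $1/3$. By \cite{BBCMW}, there is then a multilinear polynomial $P$ of degree at most $2j$ that maps $\{\pm1\}^m$ into $[0,1]$ and is within $1/3$ of $g$ on its domain.

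We hide each input bit of $g$ in the bias of a coin. This is a standard construction, studied in depth in \cite{BB}. A crude simulation is enough here.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $d\geq10j$ and let $q\geq5$ be the largest odd integer with $2jq\leq d$, so that $q\geq d/(6j)$. For disjoint blocks $B_1,\dots,B_m$ of large length $N$, put
\[
 f(x)=P\bigl(\psi_q(\bar x_{B_1}),\dots,\psi_q(\bar x_{B_m})\bigr).
\]
This is an $(m,d)$-representation with values in $[0,1]$. For $\gamma=\frac12\sin\frac\pi{2q}\leq1/q$ we have $\psi_q(\frac12\pm\gamma)=\pm1$.

Given $z$ in the domain of $g$, fill $B_a$ with independent bits of mean $\frac12+\gamma z_a$. For large $N$, we have $|f(x)-P(z)|\leq1/20$ with probability at least $0.99$. So an algorithm that estimates $f$ as in the theorem with $Q$ queries computes $g(z)$ with probability at least $0.89$. We may assume that it never repeats a query. Its successive answers from $B_a$ are then independent tosses of a coin with bias $\frac12+\gamma z_a$.

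We simulate it with queries to $z$. Put $\tau=R_g/(10m)$ and $t=\lfloor\tau^2/(8\gamma^2)\rfloor$. By \eqref{eq:kl} and Pinsker's inequality, the two possible laws of $t$ tosses have total variation distance $\tau_0\leq\tau$. Write them as $(1-\tau_0)\nu+\tau_0\nu_\pm$. Independently for each $a$, draw the first $t$ tosses from $\nu$ with probability $1-\tau_0$, and otherwise query $z_a$ and draw them from $\nu_{z_a}$. If more than $t$ tosses are requested from $B_a$, query $z_a$ and generate them directly.

The simulation is exact, and its expected number of queries is at most
\[
 \tau m+\frac Q{t+1}\leq\tau m+\frac{8\gamma^2Q}{\tau^2}.
\]
Stopping it when it exceeds five times this bound leaves a success probability of at least $0.69$. Therefore $R_g\leq R_g/2+40\gamma^2Q/\tau^2$, which gives
\[
 Q\geq\frac{R_g^3}{8000\gamma^2m^2}\geq c_\eta m^{1-\eta}d^2 .
\]

Finally, $P$ has at most $2^m$ coefficients, each of absolute value at most $1$. The representation of $f$ thus has coefficient norm at most $2^m6^d$. Take $m=d=\lfloor K/2\rfloor$ and apply Remark~\ref{rem:normalize}. An algorithm for $x_0f(x)$ gives one for $f$ by fixing $x_0=1$, so the second statement follows after decreasing $c_\eta$.
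\end{proof}

\begin{thebibliography}{99}

\bibitem{Ba} W. Banaszczyk, \emph{Balancing vectors and Gaussian measures of $n$-dimensional convex bodies}, Random Structures Algorithms 12 (1998).

\bibitem{BS} N. Bansal and M. Sinha, \emph{$k$-Forrelation optimally separates quantum and classical query complexity}, STOC 2021; arXiv:2008.07003.

\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, \emph{Quantum lower bounds by polynomials}, J. ACM 48 (2001).

\bibitem{BKSVZ} L. Becker, O. Klein, J. Slote, A. Volberg and H. Zhang, \emph{Dimension-free discretizations of the uniform norm by small product sets}, Invent. Math. 239 (2025).

\bibitem{BB} S. Ben-David and E. Blais, \emph{A tight composition theorem for the randomized query complexity of partial functions}, FOCS 2020.

\bibitem{BY} E. Blais and Y. Yoshida, \emph{A characterization of constant-sample testable properties}, Random Structures Algorithms 55 (2019).

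\bibitem{BLM} J. Bourgain, J. Lindenstrauss and V. Milman, \emph{Approximation of zonoids by zonotopes}, Acta Math. 162 (1989).

\bibitem{BBLV} J. Bri\"et, H. Buhrman, T. Lee and T. Vidick, \emph{Multipartite entanglement in XOR games}, Quantum Inf. Comput. 13 (2013).

\bibitem{CD} X. Chen and M. Derezi\'nski, \emph{Query complexity of least absolute deviation regression via robust uniform convergence}, COLT 2021.

\bibitem{CP} M. B. Cohen and R. Peng, \emph{$\ell_p$ row sampling by Lewis weights}, STOC 2015; arXiv:1412.0588.

\bibitem{CR} D. Coppersmith and T. J. Rivlin, \emph{The growth of polynomials bounded at equally spaced points}, SIAM J. Math. Anal. 23 (1992).

\bibitem{DP} F. Dai and A. Prymak, \emph{Optimal polynomial meshes exist on any multivariate convex domain}, Found. Comput. Math. 24 (2024); arXiv:2205.14111.

\bibitem{Du} M. Dubiner, \emph{The theory of multi-dimensional polynomial approximation}, J. Anal. Math. 67 (1995).

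\bibitem{EZ} H. Ehlich and K. Zeller, \emph{Schwankung von Polynomen zwischen Gitterpunkten}, Math. Z. 86 (1964).

\bibitem{Le} D. R. Lewis, \emph{Finite dimensional subspaces of $L_p$}, Studia Math. 63 (1978).

\bibitem{LSV} L. Lov\'asz, J. Spencer and K. Vesztergombi, \emph{Discrepancy of set-systems and matrices}, European J. Combin. 7 (1986).

\bibitem{Pi} G. Pisier, \emph{Grothendieck's theorem, past and present}, Bull. Amer. Math. Soc. 49 (2012).

\bibitem{RC} T. J. Rivlin and E. W. Cheney, \emph{A comparison of uniform approximations on an interval and a finite subset thereof}, SIAM J. Numer. Anal. 3 (1966).

\bibitem{Sa} Y. Sarantopoulos, \emph{Bounds on the derivatives of polynomials on Banach spaces}, Math. Proc. Cambridge Philos. Soc. 110 (1991).

\bibitem{Se} R. A. Servedio, \emph{Every linear threshold function has a low-weight approximator}, Comput. Complexity 16 (2007).

\bibitem{SSW} A. A. Sherstov, A. A. Storozhenko and P. Wu, \emph{An optimal separation of randomized and quantum query complexity}, STOC 2021.

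\bibitem{Sz} B. Szegedy, \emph{Holographic functions and neural networks}, arXiv:2605.22666 (2026).

\bibitem{Ta} M. Talagrand, \emph{Embedding subspaces of $L_1$ into $\ell_1^N$}, Proc. Amer. Math. Soc. 108 (1990).

\bibitem{Tr} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).

\bibitem{Ts} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{Wi} D. R. Wilhelmsen, \emph{A Markov inequality in several dimensions}, J. Approx. Theory 11 (1974).

\end{thebibliography}

\end{document}
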